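\documentclass[11pt, a4paper]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath, amssymb, booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\let\epsilon\varepsilon
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\scal}[2]{\langle #1, #2 \rangle}
\newcommand{\step}[1]{\par\smallskip\textit{#1}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{A patch test for adaptive quadratures of smoothed ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Magueresse and Badia integrate a smooth neural network on the linear regions of a continuous piecewise linear (CPWL) surrogate. Their quadrature is designed for the value of the loss, whereas training uses its gradient. We ask whether this gradient is the right one when the activation is a sharp smoothing of ReLU. For the Ritz energy in dimensions one and two, we show that as the smoothing vanishes, the computed loss becomes exact while the interface part of the computed gradient is multiplied by an explicit number $\mu$, the same for all architectures. Consistency is therefore equivalent to a patch test, $\mu = 1$. Their two-piece surrogate has $\mu = 0$, and their three-piece surrogate has $0.64 < \mu < 0.79$ for every positive rule of order at least two. From a Pohozaev identity we deduce that the limiting training scheme has an error floor proportional to $|1 - \mu|$, which no width or depth removes. The floor is sharp: for shallow networks in dimension one and a forcing term without zeros, stationary networks with $m$ knots have an $L^2$ error of exact order $m^{-2} + |1 - \mu|$. For constant forcing, three pieces leave a relative $H^1$ error above $25\%$ at every width. Moving the two breakpoints of the surrogate restores consistency at no extra cost.
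\end{abstract}

\maketitle

\section{Introduction}

The Deep Ritz method \cite{eyu} approximates the solution of an elliptic partial differential equation by minimising its energy over the parameters of a neural network (NN). The energy has to be integrated numerically, and a poor rule can ruin the result \cite{rivera}. Magueresse and Badia \cite{mb} proposed an adaptive quadrature (AQ) for low dimensions. They replace the smooth activation by a CPWL function, extract the linear regions of the resulting surrogate network, and evaluate the original network at Gauss points of these regions. One of their two activations is a smoothing $\rho_\epsilon$ of $\ReLU$, introduced so that the energy is differentiable and can be differentiated under the integral sign.

\subsection*{Integration of the loss and of its gradient}

The error analysis of \cite{mb} bounds the value of the loss. The nonlinear Strang lemma of Badia and Nori \cite{bn} also rests on the value of the loss, and keeps the optimisation error as a separate term. Taylor and Pardo \cite{tp} stress that the optimiser is sensitive to the integration of the gradient, and show that biased stochastic rules can lead to wrong solutions.

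For non-smooth networks, one source of error in the gradient is known. Rowan \cite{rowan} observed that automatic differentiation drops the Dirac masses of $\ReLU''$ from the gradient of the Ritz energy, and showed the damage numerically. Baharlouei et al.\ \cite{bah} point out the resulting bias of Monte Carlo gradients and turn to exact integration. Esteve-Yag\"ue, Tsai and Osher \cite{eto} identify similar missing terms for residual losses.

\subsection*{Motivations and contributions}

AQ appears to be protected from this error twice. Its activation is smooth, and its mesh follows the transition layer of every neuron, however thin. We ask whether this is enough. Does AQ compute the right gradient for sharp neurons, and if not, what does training converge to? To our knowledge, these questions have not been considered.

The answer depends on a single number $\mu$, the value that the rule assigns to $\int \rho'' = 1$ on the bounded pieces of the surrogate.
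\begin{itemize}
\item As $\epsilon \to 0$, the exact gradient tends to a sum $B + S$ of a cell term and an interface term. The computed gradient tends to $B + \mu S$, for every architecture (Prop.~\ref{prop:limit}).
\item Raising the order of the rule does not bring $\mu$ to one, but a suitable choice of breakpoints does (Prop.~\ref{prop:values}).
\item If $\mu \neq 1$ and the solution satisfies one non-degeneracy condition, the limiting scheme has an error floor of order $|1 - \mu|$, independent of width and depth. It holds at stationary points and, up to a step-size term, on average along gradient descent (Props.~\ref{prop:floor} and \ref{prop:l2}).
\item For shallow networks in dimension one, we characterise the stationary points and prove matching upper and lower bounds. In a study case, we show that these points trap the actual algorithm for all time at fixed $\epsilon > 0$ (Props.~\ref{prop:sharp} and \ref{prop:case}).
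\end{itemize}
The omission described in \cite{rowan, bah} corresponds to $\mu = 0$. Our results show that it survives in part under smoothing and adaptive integration, and they determine its cost.

We borrow several ideas. The name of the test comes from nonconforming finite elements \cite{sf}, and the condition $\mu = 1$ resembles the discrete moment conditions for regularised Dirac masses \cite{te}. Interface terms such as $S$ are classical in moving finite elements \cite{mm}. The floor combines the Pohozaev identity \cite{poh} with the use of network symmetries to track the norms of parameters \cite{dhl, kunin}. The one-dimensional stationarity equations turn out to be those of a known game, which we credit in Sect.~\ref{sect:oned}.

\subsection*{Outline}

Sect.~\ref{sect:prelim} fixes the setting. The patch test is derived in Sect.~\ref{sect:patch} and the error floor in Sect.~\ref{sect:floor}. Sect.~\ref{sect:oned} treats dimension one, and Sect.~\ref{sect:conclusion} discusses the scope of the results. All proofs are given in Apdx.~\ref{app:proofs}.

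\section{Preliminaries}
\label{sect:prelim}

\subsection{Model problem}

Let $\Omega \subset \RR^d$ be a bounded open interval ($d = 1$) or convex polygon ($d = 2$) that contains the origin. We write $\Gamma$ for its boundary and $\nu$ for the outward normal. Integrals over points are evaluations. Let $\beta > 0$, let $f$ be a polynomial, and let $g$ be polynomial on each side of $\Omega$. We set
\[
a(v, w) = \scal{\nabla v}{\nabla w}_\Omega + \beta \scal{v}{w}_\Gamma, \qquad \ell(v) = \scal{f}{v}_\Omega + \beta \scal{g}{v}_\Gamma, \qquad \cJ(v) = \tfrac12 a(v, v) - \ell(v),
\]
where the brackets are $L^2$ inner products, with norms $\|\cdot\|_\Omega$ and $\|\cdot\|_\Gamma$. The minimiser $u_*$ of $\cJ$ in $H^1(\Omega)$ solves $-\Delta u_* = f$ in $\Omega$ and $\partial_\nu u_* + \beta (u_* - g) = 0$ on $\Gamma$. Errors are measured against $u_*$, and polynomial data can be integrated exactly. Thus neither the penalty nor the data contribute to the effects studied below.

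\subsection{Smoothed ReLU networks}

A network is a map $\cN(\vt, \rho) = \Theta_L \circ \rho \circ \dots \circ \rho \circ \Theta_1 \colon \RR^d \to \RR$, where $\Theta_k x = W_k x + b_k$ and $\vt$ collects the weights and biases. The depth $L \geq 2$ and the widths are arbitrary. We fix a convex function $\rho \in C^2(\RR)$ such that
\begin{equation}
\label{eq:rho}
\rho(t) - \rho(-t) = t, \qquad \lim_{t \to -\infty} \rho(t) = 0, \qquad \rho''(t) \leq C (1 + |t|)^{-2},
\end{equation}
and set $\rho_\epsilon(t) = \epsilon \rho(t / \epsilon)$. Then $\rho - \ReLU$ vanishes at infinity, $\rho'(t) + \rho'(-t) = 1$, and $\rho''$ is even with integral one. The three smoothings listed in \cite{mb} have this form, up to a rescaling of $\epsilon$. The one used in their experiments is
\begin{equation}
\label{eq:hyperbola}
\rho(t) = \tfrac12 \big(t + \sqrt{1 + t^2}\big), \qquad \rho''(t) = \tfrac12 (1 + t^2)^{-3/2}.
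\end{equation}
We write $u^\epsilon = \cN(\vt, \rho_\epsilon)$ and $u = \cN(\vt, \ReLU)$. The pre-activations of a hidden neuron $j$ in these two networks are $z_j^\epsilon$ and $z_j$. The symbols $\nabla$ and $\partial_{\vt}$ denote gradients in space and in the parameters.

\subsection{Adaptive quadrature and computed gradient}

A \emph{surrogate} is a CPWL function $\pi$ with $\pi(t) - \pi(-t) = t$ that equals $\ReLU$ on its two unbounded pieces $(-\infty, -R]$ and $[R, \infty)$. Its other pieces, if any, are called \emph{inner}. The symmetric tangent approximations of \cite{mb} are surrogates. Let $\pi_\epsilon(t) = \epsilon \pi(t / \epsilon)$. A cell of the adapted mesh is the set of points of $\overline\Omega$ where each pre-activation of $\cN(\vt, \pi_\epsilon)$ lies in a prescribed piece of $\pi_\epsilon$. The traces of the cells mesh $\Gamma$.

Segments, triangles and quadrangles receive fixed reference rules through affine or bilinear maps. Polygons with more vertices are first cut along diagonals. We make two assumptions, which Gauss rules and the rules of \cite{wv} satisfy when their order is high enough.
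\begin{itemize}
\item The weights are positive and the nodes are interior. The rules on $[-1, 1]$ and $[-1, 1]^2$ are invariant under the symmetries of these sets.
\item For affine $v$ and $w$, the mapped rules integrate $1$ and $f v$ exactly in $\Omega$, and $v w$ and $g v$ exactly on $\Gamma$.
\end{itemize}
Let $\cQ_{\epsilon, \vt}(v)$ be the resulting approximation of $\cJ(v)$. The mesh is rebuilt at every training step, and the nodes and weights of the quadrature are held fixed during backpropagation. The \emph{computed gradient} is therefore
\[
G_\epsilon(\vt) = \partial_{\vt'} \cQ_{\epsilon, \vt}\big(\cN(\vt', \rho_\epsilon)\big) \big|_{\vt' = \vt}.
\]

\subsection{Regular parameters}

A pattern $\sigma$ assigns a value $\sigma_j \in \{0, 1\}$ to each hidden neuron. Replacing the activation of neuron $j$ by multiplication by $\sigma_j$ gives affine pre-activations $z_j^\sigma$ and an affine output $u^\sigma$. They agree with $z_j$ and $u$ on
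\[
K_\sigma = \{x \in \overline\Omega : (2 \sigma_j - 1) z_j^\sigma(x) \geq 0 \text{ for all } j\}.
\]

\begin{definition}[Regular parameters]
We call $\vt$ \emph{regular} if, for every $\sigma$ and $x \in \overline\Omega$, the gradients of the $z_j^\sigma$ that vanish at $x$, together with the normals of the sides of $\Omega$ that contain $x$, are linearly independent.
\end{definition}

For regular $\vt$, a non-empty $K_\sigma$ has non-empty interior. Exactly one constraint is active inside each facet, and exactly $d$ at each vertex. We call a facet $F = K_\sigma \cap \{z_j^\sigma = 0\}$ an \emph{interface}, and write $z_F = z_j^\sigma$. It separates two patterns that differ only at $j$. Let $\delta_F$ be the value of $\frac12 |\nabla u|^2$ on the side $z_F > 0$ minus its value on the other side. We define
\begin{align*}
B(\vt) &= \sum_\sigma \Big( \int_{K_\sigma} \partial_{\vt} \big(\tfrac12 |\nabla u^\sigma|^2 - f u^\sigma\big) + \beta \int_{K_\sigma \cap \Gamma} (u^\sigma - g) \, \partial_{\vt} u^\sigma \Big), &
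S(\vt) &= \sum_F \delta_F \int_F \frac{\partial_{\vt} z_F}{|\nabla z_F|}.
\end{align*}

\begin{lemma}[Gradient of the ReLU energy]
\label{lem:regular}
The regular parameters form an open set of full measure. On this set, $B$ and $S$ are smooth and $\partial_{\vt} \cJ(u) = B + S$.
\end{lemma}
\begin{proof}
See \ref{proof:regular}.
\end{proof}

\section{A patch test for the computed gradient}
\label{sect:patch}

\subsection{Limit of sharp neurons}

Let $\omega_q$ be the weights of the reference rule on $[-1, 1]^d$, normalised to sum to one, and let $\hat{x}_q$ be the first coordinates of its nodes. For an inner piece $I$ of $\pi$, let $t_{I, q}$ be the image of $\hat{x}_q$ under the increasing affine map from $[-1, 1]$ onto $I$.

\begin{definition}[Captured mass]
The \emph{captured mass} of the quadrature is
\[
\mu = \sum_{I \text{ inner}} |I| \sum_q \omega_q \, \rho''(t_{I, q}).
\]
The quadrature \emph{passes the patch test} if $\mu = 1$.
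\end{definition}

\begin{proposition}[Limit of the computed gradient]
\label{prop:limit}
For every architecture and every regular $\vt$, as $\epsilon \to 0$,
\[
\cQ_{\epsilon, \vt}(u^\epsilon) \to \cJ(u), \qquad \partial_{\vt} \cJ(u^\epsilon) \to B + S, \qquad G_\epsilon \to G := B + \mu S.
\]
The last convergence is locally uniform on the set of regular parameters.
\end{proposition}
\begin{proof}
See \ref{proof:limit}.
\end{proof}

The second limit shows that smoothing is harmless when integrals are exact. The first shows that the defect $(1 - \mu) S$ cannot be detected by monitoring the integration error of the loss. It is created in cells of width $O(\epsilon)$, where the integrand of the loss is bounded but that of the gradient is of order $1 / \epsilon$. The next lemma shows that $G$ governs training.

\begin{lemma}[Limit of the iterates]
\label{lem:iterates}
For almost every learning rate $\eta > 0$ and almost every $\vt_0$, the iterates $\vt_{k+1} = \vt_k - \eta G(\vt_k)$ are all regular. For each $k$, the $k$-th iterate obtained from $\vt_0$ with $G_\epsilon$ then tends to $\vt_k$ as $\epsilon \to 0$. The corresponding networks and their spatial gradients converge in $L^2(\Omega)$ and $L^2(\Gamma)$.
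\end{lemma}
\begin{proof}
See \ref{proof:iterates}.
\end{proof}

\subsection{Rules that fail and rules that pass}

\begin{proposition}[Values of the captured mass]
\label{prop:values}
\leavevmode
\begin{enumerate}
\item[(a)] The two-piece surrogate $\pi = \ReLU$ has $\mu = 0$.
\item[(b)] Let $\rho$ be given by \eqref{eq:hyperbola}, and let $\pi$ be the three-piece surrogate of \cite{mb}, made of the two asymptotes and the tangent at zero. Then $\mu = 1$ for the midpoint rule, and $0.64 < \mu < 0.79$ for every rule that is exact for quadratics.
\item[(c)] For a fixed surrogate, $\mu \to \int_{-R}^R \rho''$ as the order of the rule tends to infinity. This limit is less than one if $\rho'' > 0$ on $\RR$.
\item[(d)] If $\rho''(0) > 0$ and some $\hat{x}_q$ is zero, there exists $R > 0$ for which the three-piece surrogate $\pi(t) = \max(0, (t + R) / 2, t)$ passes the patch test.
\end{enumerate}
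\end{proposition}
\begin{proof}
See \ref{proof:values}.
\end{proof}

Part (d) applies to every Gauss rule with an odd number of points, and to its tensor square. For \eqref{eq:hyperbola} and three points, the condition is
\[
\tfrac{R}{9} \big(4 + 5 (1 + 3 R^2 / 5)^{-3/2}\big) = 1, \qquad R \approx 1.806.
\]
It is thus enough to move the breakpoints from $\pm 1$ to $\pm 1.806$. The number of pieces and the order of the rule do not change.

\section{An error floor for all architectures}
\label{sect:floor}

A biased gradient could still vanish at accurate networks, in particular when there are many more parameters than needed. We now rule this out. Throughout this section, $u_* \in H^3(\Omega)$. With $e = u - u_*$, we define
\[
\cE(u) = \|e\|_\Omega + \|e\|_\Gamma + \|e\|_\Gamma^2 + \|\nabla e\|_\Omega^2 + \|\nabla e\|_\Gamma^2, \qquad \cP(v) = \frac12 \int_\Gamma |\nabla v|^2 \, x \cdot \nu - \frac{d}{2} \|\nabla v\|_\Omega^2.
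\]
The powers in $\cE$ are such that a linear finite element interpolant of a smooth solution on a shape-regular mesh of size $h$ has $\cE = O(h^2)$.

\subsection{Two symmetries of the network}

Let $X_W$ and $X_b$ be the orthogonal projections of the parameter space onto the first-layer weights $W_1$ and onto the biases of all layers. Scaling $W_1$ dilates the input. Scaling $W_1$ and the biases together multiplies $u$ by a constant. Hence the components of $G$ along $X_W \vt$ and $X_b \vt$ depend only on the function $u$.

\begin{lemma}[Pohozaev defect]
\label{lem:pohozaev}
There is a constant $C$, depending only on $\Omega$, $\beta$ and $u_*$, such that for every regular $\vt$,
\[
\big|G(\vt) \cdot X_W \vt + (1 - \mu) \cP(u)\big| + \big|G(\vt) \cdot X_b \vt - (1 - \mu) \cP(u)\big| \leq C \cE(u).
\]
\end{lemma}
\begin{proof}
See \ref{proof:pohozaev}.
\end{proof}

\subsection{Lower bounds on the error}

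The two defects have opposite signs. While the network is accurate and the steps are small, one of $|X_W \vt|^2$ and $|X_b \vt|^2$ therefore decreases at a fixed rate, and this cannot last.

\begin{proposition}[Error floor]
\label{prop:floor}
Suppose that $\cP(u_*) \neq 0$ and $0 \leq \mu \leq 2$, and let $\kappa = |1 - \mu| \, |\cP(u_*)|$. There is a constant $C$, depending only on $\Omega$, $\beta$ and $u_*$, such that for every architecture and every regular $\vt$,
\begin{equation}
\label{eq:static}
C \cE(u) \geq \kappa - 2 |\vt| \, |G(\vt)|.
\end{equation}
Moreover, if $\vt_{k+1} = \vt_k - \eta_k G(\vt_k)$ with $\eta_k > 0$ and regular $\vt_k$, the networks $u_k = \cN(\vt_k, \ReLU)$ satisfy, for all $N$,
\begin{equation}
\label{eq:dynamic}
C \sum_{k < N} \eta_k \cE(u_k) \geq \kappa \sum_{k < N} \eta_k - |\vt_0|^2 - \sum_{k < N} \eta_k^2 |G(\vt_k)|^2.
\end{equation}
\end{proposition}
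\begin{proof}
See \ref{proof:floor}.
\end{proof}

By \eqref{eq:static}, every regular stationary point has $\cE(u) \geq \kappa / C$, whichever optimiser finds it. Inequality \eqref{eq:dynamic} does not assume convergence. If $\sum \eta_k$ diverges and the last sum is $o(\sum_{k < N} \eta_k)$, the weighted average of the error has lower limit at least $\kappa / C$.

Since $\cE$ includes the gradient on $\Gamma$, the floor could in principle be caused by a thin boundary layer. For solutions that vary mostly in the interior, we obtain a floor in $L^2(\Omega)$ itself. For $0 < \mu < 1$, let
\[
\Lambda(v) = \Big(1 - \frac{\mu d}{2}\Big) \|\nabla v\|_\Omega^2 - \scal{f}{x \cdot \nabla v}_\Omega - \frac{\beta^2}{2 \mu} \int_\Gamma \frac{|x|^2}{x \cdot \nu} (v - g)^2.
\]

\begin{proposition}[Error floor in $L^2$]
\label{prop:l2}
Suppose that $0 < \mu < 1$ and $\Lambda(u_*) > 0$. Then \eqref{eq:static} and \eqref{eq:dynamic} hold with $\kappa = \Lambda(u_*)$ and with $\|u - u_*\|_\Omega^2$ in place of $\cE(u)$, for a constant $C$ that depends only on $\Omega$, $\beta$, $u_*$ and $\mu$. If $\nabla u_* = 0$ on $\Gamma$, then $\Lambda(u_*) = \frac{d}{2} (1 - \mu) \|\nabla u_*\|_\Omega^2$.
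\end{proposition}
\begin{proof}
See \ref{proof:l2}.
\end{proof}

For example, this applies to $u_* = (1 - x^2)^2 (1 - y^2)^2$ on $(-1, 1)^2$ with the three-piece surrogate of \cite{mb}.

\section{Stationary networks in dimension one}
\label{sect:oned}

\subsection{Characterisation}

Let $\Omega = (-1, 1)$ and $p = u_*'$. We consider networks with one hidden layer and regular parameters. We assume that one neuron has a non-zero input weight and is active on all of $\overline\Omega$, so that affine functions are available. Such a network is \emph{stationary} if $G(\vt) = 0$. Its \emph{knots} $x_1 < \dots < x_m$ are the points of $\Omega$ where $u'$ jumps. We set $x_0 = -1$, $x_{m+1} = 1$ and $h_j = x_{j+1} - x_j$, and write $s_j$ for the slope of $u$ on $(x_j, x_{j+1})$.

\begin{lemma}[Stationarity equations]
\label{lem:stationary}
A stationary network interpolates $u_*$ at $x_0, \dots, x_{m+1}$, and
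\begin{equation}
\label{eq:game}
s_j = \frac{1}{h_j} \int_{x_j}^{x_{j+1}} p \quad (0 \leq j \leq m), \qquad \mu \, \frac{s_{j-1} + s_j}{2} = p(x_j) \quad (1 \leq j \leq m).
\end{equation}
The converse holds if no output weight is zero.
\end{lemma}
\begin{proof}
See \ref{proof:stationary}.
\end{proof}

For $\mu = 1$, these are the optimality conditions for free knots. For $\mu = 0$, every knot is a critical point of $u_*$, however wide the network.

When $p$ is monotone and $\mu > 0$, \eqref{eq:game} describes the partition equilibria of a communication game of the type introduced by Crawford and Sobel \cite{cs}, in which the receiver's preferred action is $p$ and the sender's is $p / \mu$. Several facts used below have counterparts in that literature. These are the existence of equilibria with any number of intervals \cite{gordon}, the scaling of their lengths as the square root of the bias \cite{cs, dilme}, and the explicit solution and its error for linear $p$ \cite{adm}. We give direct proofs of what we need.

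\subsection{Convergence rate}

\begin{proposition}[Exact order of the error]
\label{prop:sharp}
Suppose that $f$ has no zero in $[-1, 1]$ and $0 \leq \mu \leq 2$. Every stationary network with $m$ knots satisfies
\[
\|e\|_\Omega \asymp \|e'\|_\Omega^2 \asymp \cE(u) \asymp \frac{1}{(m + 1)^2} + |1 - \mu|,
\]
where $\asymp$ denotes two-sided bounds with constants that depend only on $u_*$. If in addition $p$ changes sign and $0 < \mu \leq 1$, stationary networks exist for every $m$.
\end{proposition}
\begin{proof}
See \ref{proof:sharp}.
\end{proof}

In particular, the order $|1 - \mu|$ in Prop.~\ref{prop:floor} cannot be improved. Additional neurons stop helping when $m$ reaches $|1 - \mu|^{-1/2}$.

\subsection{Study case}

Let $f = -1$ and $g = 0$, so that $p(x) = x$. For the actual algorithm at fixed $\epsilon$, we consider
\begin{equation}
\label{eq:ansatz}
\alpha_0 + \alpha_1 \rho_\epsilon(x + 2) + \sum_{j = 1}^m c_j \rho_\epsilon(x - x_j)
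\end{equation}
and train $\zeta = (\alpha_0, \alpha_1, c_1, \dots, c_m, x_1, \dots, x_m)$ with the corresponding components of $G_\epsilon$.

\begin{proposition}[Locking for constant forcing]
\label{prop:case}
Let $0 < \mu \leq 1$ and $\cosh \lambda = \mu^{-1/2}$. Every stationary network with $m$ knots satisfies
\begin{equation}
\label{eq:sinh}
x_j = \frac{\sinh((2 j - m - 1) \lambda)}{\sinh((m + 1) \lambda)}, \qquad
\frac{\|e'\|_\Omega^2}{\|u_*'\|_\Omega^2} = \frac{1 - \mu}{4 - \mu} \Big(1 + \frac{3}{\mu \sinh^2((m + 1) \lambda)}\Big).
\end{equation}
For $\mu = 1$ these are read as limits: the knots are uniform and the ratio is $(m + 1)^{-2}$.

Let $\zeta_*$ be the parameters of this network in the form \eqref{eq:ansatz}. There exist $r, \eta_0, \epsilon_0 > 0$ such that, for $0 < \eta \leq \eta_0$ and $0 < \epsilon \leq \epsilon_0$, every sequence $\zeta_{k+1} = \zeta_k - \eta G_\epsilon(\zeta_k)$ that starts within distance $r$ of $\zeta_*$ stays there. Moreover, $\limsup_{k \to \infty} |\zeta_k - \zeta_*|$ tends to zero with $\epsilon$, uniformly over these sequences.
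\end{proposition}
\begin{proof}
See \ref{proof:case}.
\end{proof}

Tab.~\ref{tab:values} lists the error that remains as $m \to \infty$. The first row follows from Lem.~\ref{lem:stationary}, since the only possible knot is then the origin.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Surrogate & Gauss points & $\mu$ & $\inf \|e'\|_\Omega / \|u_*'\|_\Omega$ \\
\midrule
Two pieces & any & $0$ & $50\%$ \\
Three pieces, $R = 1$ & $1$ & $1$ & $0$ \\
 & $2$ & $0.650$ & $32\%$ \\
 & $3$ & $0.719$ & $29\%$ \\
 & $\infty$ & $0.707$ & $30\%$ \\
Three pieces, $R \approx 1.806$ & $3$ & $1$ & $0$ \\
\bottomrule
\end{tabular}
\medskip
\caption{Captured mass for the activation \eqref{eq:hyperbola}, and smallest relative error over the stationary networks of all widths in the study case. The values are evaluated from the formulas above.}
\label{tab:values}
\end{table}

\section{Conclusion}
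\label{sect:conclusion}

An adaptive quadrature can integrate the energy of a sharp network with vanishing error and still train it towards a wrong function. Whether this happens is decided by the captured mass, which can be computed before training from the activation, the surrogate and the reference rule. This suggests imposing $\mu = 1$ as a constraint when the breakpoints of the surrogate are chosen.

Our results concern sharp neurons in general position. Except in Prop.~\ref{prop:case}, where the input weights are frozen, the limit $\epsilon \to 0$ is taken before the number of steps grows. At fixed $\epsilon$, a long training run can leave this regime by widening its transition layers or by making them overlap. There is thus no conflict with the good accuracy reported in \cite{mb}, whose weak-form experiments also use Adam and Nitsche's method. The interface term comes from $\|\nabla u\|_\Omega^2$, which Nitsche's energy shares, but we have proved the floors for the penalised energy only. A description of the long-time behaviour at fixed $\epsilon$ with all weights trained remains open.

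\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:regular}}
\label{proof:regular}

\begin{proof}
The irregular set is closed because $\overline\Omega$ is compact. Fix the weights and a pattern $\sigma$. This fixes the gradients $\nabla z_j^\sigma$, and the map from the hidden biases to the constants $z_j^\sigma(0)$ is linear and triangular with unit diagonal. Consider a family of constraints with dependent gradients and a common zero in $\overline\Omega$. The dependence involves a neuron, since the sides of $\Omega$ through a point have independent normals. The existence of a common zero is then a non-trivial affine equation on the constants. The irregular biases thus lie in finitely many hyperplanes, and Fubini's theorem gives the first claim.

We record a stability property for later use. Let $\vt$ be regular, and perturb the constraints of $K_\sigma$ slightly. If $K_\sigma$ is empty, it stays empty by compactness. Otherwise, each vertex solves a non-singular $d \times d$ system and satisfies the other constraints strictly, so it persists and moves smoothly. No other vertex appears, since it would converge to a point of $K_\sigma$ where the same $d$ constraints are active.

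It follows that $B$ and $S$ are smooth. We differentiate $\cJ(u)$ cell by cell with the transport theorem. The variation of the integrands gives $B$. An interface advances into $\{z_F < 0\}$ with normal velocity $\partial_{\vt} z_F / |\nabla z_F|$. The only integrand that jumps across it is $\frac12 |\nabla u|^2$, which gives $S$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limit}}
\label{proof:limit}

\begin{proof}
The functions $\rho_\epsilon$ and $\pi_\epsilon$ are uniformly within $O(\epsilon)$ of $\ReLU$. By induction on the layers, the pre-activations of the three networks differ by $O(\epsilon)$.

\step{(i) Pointwise limits.}
Given numbers $\gamma_j$ for the hidden neurons, let $\Sigma_k$ be the diagonal matrix of those in layer $k$, and set
\[
\Psi(\vt, \gamma) = \tfrac12 |W_L \Sigma_{L-1} W_{L-1} \cdots \Sigma_1 W_1|^2.
\]
This is a polynomial of degree at most two in each $\gamma_j$. With $\gamma_j = \rho'(z_j^\epsilon / \epsilon)$, it equals $\frac12 |\nabla u^\epsilon|^2$. Hence
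\begin{equation}
\label{eq:chain}
\partial_{\vt} \tfrac12 |\nabla u^\epsilon|^2 = \partial_{\vt} \Psi + \frac1\epsilon \sum_j \rho''(z_j^\epsilon / \epsilon) \, \partial_{\gamma_j} \Psi \, \partial_{\vt} z_j^\epsilon.
\end{equation}
Apart from $1 / \epsilon$, all factors are bounded. So are the integrands of the loss and the remaining integrands of its gradient.

Suppose that $x_\epsilon \to x \in K_\sigma$ and that no $z_j$ vanishes at $x$. Then $\gamma_j \to \sigma_j$, and $\rho''(z_j^\epsilon / \epsilon) = O(\epsilon^2)$ by \eqref{eq:rho}. All integrands at $x_\epsilon$ therefore converge to those of $u^\sigma$ at $x$.

Suppose next that $x_\epsilon$ tends to a point $x$ in the relative interior of an interface $F$ of neuron $j$, and that $z_F(x_\epsilon) = \epsilon t$. The previous observations apply to all neurons $i \neq j$. In the layers before $j$, the pre-activations stay away from zero, where $\rho_\epsilon - \ReLU = o(\epsilon)$. Thus $z_j^\epsilon(x_\epsilon) = \epsilon t + o(\epsilon)$ and $\partial_{\vt} z_j^\epsilon(x_\epsilon) \to \partial_{\vt} z_F(x)$. Let $\psi_F$ denote $\Psi$ as a function of $\gamma_j$, with $\gamma_i = \sigma_i$ for $i \neq j$. We obtain
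\begin{equation}
\label{eq:layer}
\epsilon \, \big(\partial_{\vt} \tfrac12 |\nabla u^\epsilon|^2\big)(x_\epsilon) \to \rho''(t) \, \psi_F'(\rho'(t)) \, \partial_{\vt} z_F(x).
\end{equation}
Since $\psi_F$ has degree at most two, $\psi_F'(1/2) = \psi_F(1) - \psi_F(0) = \delta_F$.

\step{(ii) The exact gradient.}
By dominated convergence, the bounded terms contribute $B$. The $j$-th term of the sum in \eqref{eq:chain}, with its factor $1/\epsilon$, is at most $C \epsilon^{-1} (1 + |z_j| / \epsilon)^{-2}$. Its integral over $K_\sigma$ tends to zero unless $z_j$ vanishes on an interface $F$ of $K_\sigma$. In that case we write $x = y + \epsilon t \nabla z_F / |\nabla z_F|^2$ with $z_F(y) = 0$, and apply dominated convergence in $(y, t)$ with \eqref{eq:layer}. The two cells next to $F$ cover $t > 0$ and $t < 0$. Together they contribute
\[
\int_\RR \rho''(t) \psi_F'(\rho'(t)) \, dt \int_F \frac{\partial_{\vt} z_F}{|\nabla z_F|} = \delta_F \int_F \frac{\partial_{\vt} z_F}{|\nabla z_F|}.
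\]
This proves the second limit. For the other two, we sort the cells of the adapted mesh by the number of neurons assigned to an inner piece.

\step{(iii) No inner piece.}
These cells are the sets $\{x \in \overline\Omega : (2 \sigma_j - 1) z_j^\sigma(x) \geq R \epsilon \text{ for all } j\}$. By the stability property of \ref{proof:regular}, for small $\epsilon$ such a cell is empty if $K_\sigma$ is. Otherwise its vertices correspond one to one with those of $K_\sigma$ and converge to them. For each of the finitely many ways of cutting it, its quadrature converges to a rule on $K_\sigma$ with interior nodes. The same holds for its boundary segments. No $z_j$ vanishes at the limiting nodes. By (i) and the exactness of the rules, these cells contribute $\cJ(u)$ to the loss and $B$ to the gradient in the limit.

The remaining cells and their traces on $\Gamma$ have total measure $O(\epsilon)$. As the quadrature weights are positive, bounded integrands contribute nothing there in the limit. This proves the first limit, and only \eqref{eq:chain} is left to consider.

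\step{(iv) Two or more inner pieces.}
Such a cell lies in $\{|z_i| \leq C \epsilon, |z_j| \leq C \epsilon\}$ for some $i \neq j$. For each $\sigma$, the functions $z_i^\sigma$ and $z_j^\sigma$ have independent gradients or no common zero in $\overline\Omega$. The cell therefore has measure $O(\epsilon^2)$, and it contributes $O(\epsilon)$.

\step{(v) One inner piece.}
Let neuron $j$ be assigned to $\epsilon I$, and let $\sigma$ record the signs of the other neurons, with $\sigma_j = 0$. On the cell, the surrogate pre-activation of $j$ is $z_j^\sigma$. On the slice $z_j^\sigma = \epsilon t$, $t \in I$, that of another neuron $i$ is $z_i^\sigma + C_i \epsilon \pi(t)$, where $C_i$ depends only on $\sigma$ and the weights. So the slice is defined by the constraints of $F = K_\sigma \cap \{z_j^\sigma = 0\}$, shifted by constants that are $O(\epsilon)$ and affine in $t$.

For small $\epsilon$, the cell is thus empty unless $F$ is an interface. If it is, the slice is a point ($d = 1$) or a segment whose ends are affine in $t$ ($d = 2$), and it converges to $F$. The cell is a segment or a trapezoid, and it is not cut. One reference coordinate parametrises $t \in I$ affinely, and for $d = 2$ the other parametrises the slices affinely. By symmetry of the rule, we may assume that node $q$ lies on the slice $t_{I, q}$. It converges to a point $y_q$ in the relative interior of $F$, and its weight is $\epsilon \omega_q |I| |F| / |\nabla z_F| + O(\epsilon^2)$, with $|F| = 1$ if $d = 1$. By \eqref{eq:layer}, the contribution of all the cells along $F$ tends to
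\[
\sum_I |I| \sum_q \omega_q \, \rho''(t_{I, q}) \, \psi_F'(\rho'(t_{I, q})) \, \frac{|F| \, \partial_{\vt} z_F(y_q)}{|\nabla z_F|}.
\]
The function $\partial_{\vt} z_F$ is affine and the rule is symmetric along $F$, so we can replace $|F| \, \partial_{\vt} z_F(y_q)$ by $\int_F \partial_{\vt} z_F$. The masses $|I| \omega_q \rho''(t_{I, q})$ at the points $t_{I, q}$ form an even measure of total mass $\mu$. Since $\psi_F'$ is affine and $\rho'(t) + \rho'(-t) = 1$, the integral of $\psi_F' \circ \rho'$ against this measure is $\mu \psi_F'(1/2) = \mu \delta_F$. Summing over $F$ gives $\mu S$.

Finally, the remainders in (iii)--(v) depend on $\vt$ only through an upper bound on $|\vt|$ and positive lower bounds on finitely many continuous quantities. These are the determinants of independent constraints, the margins by which constraints hold or fail, and the non-zero values $|z_i|$ at the limiting nodes. The convergence of $G_\epsilon$ is therefore locally uniform.
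\end{proof}

\subsection{Proof of Lemma \ref{lem:iterates}}
\label{proof:iterates}

\begin{proof}
For each regular $\vt$, the polynomial $\eta \mapsto \det(\mathrm{Id} - \eta G'(\vt))$ has finitely many zeros. By Fubini's theorem, for almost every $\eta$ the map $\vt \mapsto \vt - \eta G(\vt)$ is a local diffeomorphism on an open set of full measure. Preimages of null sets under this map are null, so almost every orbit remains regular. The convergence of the iterates follows by induction from the locally uniform convergence of $G_\epsilon$. The networks and their gradients are uniformly bounded, and they converge wherever no $z_j$ vanishes, that is, almost everywhere in $\Omega$ and on $\Gamma$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:values}}
\label{proof:values}

\begin{proof}
In (a) there is no inner piece. In (b), the tangent $(1 + t) / 2$ meets the asymptotes at $t = \pm 1$, so $\mu = \sum_q \omega_q \varphi(\hat{x}_q^2)$ with $\varphi(y) = (1 + y)^{-3/2}$. This equals one for the midpoint rule. If the rule is exact for quadratics, then $\sum_q \omega_q \hat{x}_q^2 = 1/3$, and the convexity of $\varphi$ on $[0, 1]$ gives
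\[
0.64 < \varphi(1/3) \leq \mu \leq \tfrac23 \varphi(0) + \tfrac13 \varphi(1) < 0.79.
\]
Part (c) holds because positive rules of increasing order converge on continuous functions. In (d), $\mu = 2 R \sum_q \omega_q \rho''(R \hat{x}_q)$ is continuous in $R$ and tends to zero with $R$. The node at zero makes it tend to infinity as $R \to \infty$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pohozaev}}
\label{proof:pohozaev}

\begin{proof}
Write $D = x \cdot \nabla$. Let $z$ be any of the affine functions $z_j^\sigma$ and $u^\sigma$. Its linear part is linear in $W_1$ and its constant term is linear in the biases, so
\[
\partial_{\vt} z \cdot X_W \vt = D z, \qquad \partial_{\vt} z \cdot (X_W + X_b) \vt = z.
\]

\step{(i) Exact identities.}
Since $z_F = 0$ on $F$, we have $S \cdot (X_W + X_b) \vt = 0$. Using $a(u_*, \cdot) = \ell$, we find
\begin{equation}
\label{eq:scaling}
G \cdot (X_W + X_b) \vt = a(u, u) - \ell(u) = \ell(e) + a(e, e).
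\end{equation}
Next, $S \cdot X_W \vt = \sum_F \delta_F \int_F x \cdot \nabla z_F / |\nabla z_F|$. The divergence theorem, applied to $\frac12 |\nabla u|^2 x$ on each $K_\sigma$, shows that this equals $\cP(u)$. As $\nabla D u^\sigma = \nabla u^\sigma$, we obtain
\begin{equation}
\label{eq:dilation}
G \cdot X_W \vt = \|\nabla u\|_\Omega^2 - \scal{f}{D u}_\Omega + \beta \scal{u - g}{D u}_\Gamma + \mu \cP(u) = \tfrac12 A(u, u) - \ell(D u) - (1 - \mu) \cP(u),
\end{equation}
where
\[
A(v, w) = (2 - d) \scal{\nabla v}{\nabla w}_\Omega + \int_\Gamma (x \cdot \nu) \nabla v \cdot \nabla w + \beta \scal{v}{D w}_\Gamma + \beta \scal{D v}{w}_\Gamma.
\]

\step{(ii) Expansion around the solution.}
For $v, w \in H^2(\Omega)$, integrating the identity $\nabla v \cdot \nabla D w + \nabla D v \cdot \nabla w = (2 + D)(\nabla v \cdot \nabla w)$ gives $A(v, w) = a(v, D w) + a(D v, w)$. In particular,
\begin{equation}
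\label{eq:rellich}
A(u_*, w) = \ell(D w) + a(D u_*, w), \qquad \tfrac12 A(u_*, u_*) = \ell(D u_*).
\end{equation}
The first identity extends to $w = u$. Indeed, the mollifications of $u$ converge uniformly, and by regularity their gradients converge boundedly almost everywhere in $\Omega$ and on $\Gamma$. It then holds for $w = e$, and
\[
\tfrac12 A(u, u) - \ell(D u) = a(D u_*, e) + \tfrac12 A(e, e).
\]
Since $D u_* \in H^2(\Omega)$, Green's formula gives $|a(D u_*, e)| \leq C (\|e\|_\Omega + \|e\|_\Gamma)$. The quantities $|A(e, e)|$, $|\ell(e)|$ and $a(e, e)$ are at most $C \cE(u)$ by the Cauchy--Schwarz inequality. The lemma follows from \eqref{eq:dilation} and \eqref{eq:scaling}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:floor}}
\label{proof:floor}

\begin{proof}
Expanding the quadratic form $\cP$ and applying Young's inequality gives $|\cP(u) - \cP(u_*)| \leq \frac12 |\cP(u_*)| + C \cE(u)$. Let $X = X_W$ if $(1 - \mu) \cP(u_*) < 0$, and $X = X_b$ otherwise. By Lem.~\ref{lem:pohozaev}, every regular $\vt$ satisfies
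\begin{equation}
\label{eq:drift}
2 G(\vt) \cdot X \vt \geq \kappa - C \cE(u).
\end{equation}
This implies \eqref{eq:static}. As $X$ is an orthogonal projection,
\[
|X \vt_{k+1}|^2 \leq |X \vt_k|^2 - 2 \eta_k G(\vt_k) \cdot X \vt_k + \eta_k^2 |G(\vt_k)|^2.
\]
We insert \eqref{eq:drift}, sum over $k < N$ and use $|X \vt_N|^2 \geq 0$ to obtain \eqref{eq:dynamic}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:l2}}
\label{proof:l2}

\begin{proof}
On $\Gamma$, $x \cdot \nu$ is bounded below by a positive constant, and completing the square gives
\[
\frac\mu2 |\nabla u|^2 \, x \cdot \nu + \beta (u - g) \, x \cdot \nabla u \geq - \frac{\beta^2 |x|^2}{2 \mu \, x \cdot \nu} (u - g)^2.
\]
Hence $G \cdot X_W \vt \geq \Lambda(u)$ by \eqref{eq:dilation}. We expand $\Lambda$ around $u_*$. After an integration by parts, the linear term is bounded in absolute value by $C (\|e\|_\Omega + \|e\|_\Gamma)$, and hence by $\frac12 \Lambda(u_*) + C (\|e\|_\Omega^2 + \|e\|_\Gamma^2)$. Therefore
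\[
\Lambda(u) \geq \tfrac12 \Lambda(u_*) + (1 - \mu d / 2) \|\nabla e\|_\Omega^2 - C \|e\|_\Omega^2 - C \|e\|_\Gamma^2.
\]
Here $1 - \mu d / 2 > 0$, so the last term is absorbed with the trace inequality $\|e\|_\Gamma^2 \leq \delta \|\nabla e\|_\Omega^2 + C_\delta \|e\|_\Omega^2$ for small $\delta$. We obtain $2 G \cdot X_W \vt \geq \Lambda(u_*) - C \|e\|_\Omega^2$, and conclude as after \eqref{eq:drift}.

If $\nabla u_* = 0$ on $\Gamma$, the boundary condition gives $u_* = g$ on $\Gamma$. The second identity of \eqref{eq:rellich} becomes $\scal{f}{D u_*}_\Omega = (1 - d / 2) \|\nabla u_*\|_\Omega^2$, which yields the value of $\Lambda(u_*)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stationary}}
\label{proof:stationary}

\begin{proof}
Let $V$ be the space of functions that are affine on each $(x_j, x_{j+1})$, and let $[v]_j = v(x_j^+) - v(x_j^-)$. Let $\dot\vt$ be a variation of the parameters such that $v = \partial_{\vt} u \cdot \dot\vt$ belongs to $V$. If the knot $x_j$ comes from the term $c \ReLU(z)$, then
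\[
\delta_F = c z' \, \frac{s_{j-1} + s_j}{2}, \qquad [v]_j = c \, \frac{z'}{|z'|} \, \partial_{\vt} z(x_j) \cdot \dot\vt.
\]
Interfaces that are not knots have $\delta_F = 0$. Thus $S \cdot \dot\vt = \sum_j \frac12 (s_{j-1} + s_j) [v]_j$. In $B \cdot \dot\vt$, we write $-f = p'$, integrate by parts on each interval and use the boundary condition of $u_*$. This gives
\begin{equation}
\label{eq:oned}
G \cdot \dot\vt = \sum_{j = 0}^m \int_{x_j}^{x_{j+1}} e' v' + \beta \scal{e}{v}_\Gamma + \sum_{j = 1}^m \Big(\mu \, \frac{s_{j-1} + s_j}{2} - p(x_j)\Big) [v]_j.
\end{equation}
Every $v \in V$ is obtained in this way. The output bias and the output weight of the everywhere active neuron give the affine functions. The output weight and the bias of the neuron at $x_j$ give a ramp and a step at $x_j$.

If $G = 0$, taking $v$ continuous shows that $u$ is the Galerkin approximation of $u_*$ in the continuous subspace of $V$. The nodal interpolant satisfies the same equations and $a$ is definite, so $u$ is the interpolant. The first two terms of \eqref{eq:oned} then vanish for all $v \in V$, and the last one gives \eqref{eq:game}. Conversely, if no output weight is zero, every variation has $v \in V$, and \eqref{eq:oned} gives $G = 0$.
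\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}
\label{proof:sharp}

\begin{proof}
On $(x_j, x_{j+1})$ we have $e'' = f$, and $e$ vanishes at both ends. Since $|f| \asymp 1$, it follows that $|e| \asymp (x - x_j)(x_{j+1} - x)$, that $|e'| \leq C h_j$, and that $|e'| \asymp h_j$ at both ends. With $M = \sum_j h_j^3$, we deduce
\[
\|e'\|_\Omega^2 = -\scal{f}{e}_\Omega \asymp \|e\|_{L^1(\Omega)} \asymp M, \qquad \cE(u) \leq C \max_j h_j^2.
\]
It suffices to bound $M$ from below and $\max_j h_j^2$ from above.

\step{(i) A continuous quantity.}
Let $H = (e')^2 - (1 - \mu) (u')^2$. Its jump at $x_j$ is
\[
(s_j - s_{j-1}) \big(\mu (s_{j-1} + s_j) - 2 p(x_j)\big),
\]
which is zero by \eqref{eq:game}. Between knots $H' = 2 e' f$, so
\begin{equation}
\label{eq:increment}
|H(x_{j+1}) - H(x_j)| = 2 \Big| \int_{x_j}^{x_{j+1}} e f' \Big| \leq C h_j^3.
\end{equation}

\step{(ii) Lower bound.}
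H\"older's inequality gives $M \geq 8 (m + 1)^{-2}$. From $(1 - \mu) s_j^2 + H(x_j) = e'(x_j^+)^2$ and \eqref{eq:increment}, we get $|(1 - \mu) s_j^2 + H(-1)| \leq C (h_j^2 + M)$. Multiplying by $h_j$ and summing,
\[
|1 - \mu| \inf_{c \in \RR} \|(u')^2 - c\|_{L^1(\Omega)} \leq C M.
\]
As $p$ is strictly monotone, $c_* = \inf_c \|p^2 - c\|_{L^1(\Omega)}$ is positive. Since $|s_j| \leq \max |p|$, we have $\|(u')^2 - p^2\|_{L^1(\Omega)} \leq C M^{1/2}$. If this norm is at most $c_* / 2$, then $|1 - \mu| \leq C M$. Otherwise $M$ is bounded below by a positive constant, and the same conclusion holds because $|1 - \mu| \leq 1$.

\step{(iii) Upper bound.}
Let $Y_j = |H(x_j)| + |1 - \mu|$. The values of $e'$ at the ends of the $j$-th interval give
\[
h_j^2 \leq C \min(Y_j, Y_{j+1}), \qquad Y_j \leq C (h_j^2 + |1 - \mu|).
\]
By \eqref{eq:increment}, $|Y_{j+1} - Y_j| \leq C h_j \min(Y_j, Y_{j+1})$. Since $\sum_j h_j = 2$, we obtain $\max_j Y_j \leq \exp(2C) \min_j Y_j$. The shortest interval has length at most $2 / (m + 1)$, so $\max_j h_j^2 \leq C ((m + 1)^{-2} + |1 - \mu|)$.

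\step{(iv) Existence.}
We may assume that $m \geq 1$ and that $p$ is increasing, with $p(-1) < 0 < p(1)$. On the simplex $-1 \leq x_1 \leq \dots \leq x_m \leq 1$, let $s_j = \int_0^1 p(x_j + t h_j) \, dt$. The map with components $p^{-1}(\mu (s_{j-1} + s_j) / 2)$ is continuous and sends the simplex into itself. By Brouwer's theorem, it has a fixed point.

Suppose that $h_j = 0$ at this point. If $0 < j < m$, then $s_{j-1} = s_{j+1}$, which forces $h_{j-1} = h_{j+1} = 0$ because $p$ is strictly increasing. If $j = 0$, then
\[
p(-1) = \mu \, \frac{p(-1) + s_1}{2} \geq \mu \, p(-1) \geq p(-1),
\]
so $s_1 = p(-1)$ and $h_1 = 0$. The case $j = m$ is symmetric. All the $h_j$ would thus vanish, which is impossible. The interpolant at these knots has strictly increasing slopes. It is realised by a regular network with one neuron per knot and one everywhere active neuron. All variations of this network lie in $V$, so it is stationary by \eqref{eq:oned}.
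\end{proof}

\subsection{Proof of Proposition \ref{prop:case}}
\label{proof:case}

\begin{proof}
\textit{(i) Knots and error.}
Here $s_j = (x_j + x_{j+1}) / 2$, and \eqref{eq:game} becomes
\begin{equation}
\label{eq:recurrence}
x_j = \tfrac\mu4 (x_{j-1} + 2 x_j + x_{j+1}), \quad \text{that is,} \quad x_{j-1} + x_{j+1} = 2 \cosh(2 \lambda) \, x_j.
\end{equation}
Its unique solution with $x_0 = -1$ and $x_{m+1} = 1$ is given by \eqref{eq:sinh}. The squared relative error is $\frac18 \sum_j h_j^3$, which settles the case $\mu = 1$. For $\mu < 1$, let $y = \sinh \lambda$ and $Y = \sinh((m + 1) \lambda)$, so that $h_j = 2 y \cosh((2 j - m) \lambda) / Y$. The triple-angle formulas and $\sum_{j = 0}^m \cosh((2 j - m) t) = \sinh((m + 1) t) / \sinh t$ give
\[
\frac18 \sum_j h_j^3 = \frac{y^2}{4 Y^2} \Big(\frac{3 + 4 Y^2}{3 + 4 y^2} + 3\Big) = \frac{y^2}{3 + 4 y^2} \Big(1 + \frac{3 (1 + y^2)}{Y^2}\Big).
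\]
Substituting $y^2 = (1 - \mu) / \mu$ proves \eqref{eq:sinh}.

\step{(ii) Positivity of the linearisation.}
Consider the line through $\zeta_*$ with velocity $\dot\zeta \neq 0$, and let dots denote derivatives along it. We write $\tau_j = \dot{x}_j$, with $\tau_0 = \tau_{m+1} = 0$. In \eqref{eq:oned}, $v' = \dot{s}_j$ on the $j$-th interval and $[v]_j = -c_j \tau_j$. Along the line, near $\zeta_*$, we thus have
\[
G \cdot \dot\zeta = \sum_{j = 0}^m h_j \Big(s_j - \frac{x_j + x_{j+1}}{2}\Big) \dot{s}_j + \beta \scal{e}{v}_\Gamma + \sum_{j = 1}^m \Big(x_j - \mu \, \frac{s_{j-1} + s_j}{2}\Big) c_j \tau_j.
\]
The two parentheses and $e|_\Gamma$ vanish at $\zeta_*$. Differentiating there and completing the square, we get
\begin{equation}
\label{eq:form}
\dot\zeta \cdot G'(\zeta_*) \dot\zeta = \beta \|v\|_\Gamma^2 + \sum_{j = 0}^m h_j (\dot{s}_j - w_j)^2 + \sum_{j = 1}^m c_j \tau_j^2 - \sum_{j = 0}^m h_j w_j^2,
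\end{equation}
where $4 h_j w_j = (h_j + \mu c_j) \tau_j + (h_j + \mu c_{j+1}) \tau_{j+1}$. At $\zeta_*$ we have $c_j = s_j - s_{j-1} = (h_{j-1} + h_j) / 2$. The numbers $c_0$ and $c_{m+1}$ multiply zero in $w_j$, so we are free to define them by the same formula, with \eqref{eq:sinh} extended to all integers $j$. They are then positive, and differencing \eqref{eq:recurrence} gives $2 h_j = \mu (c_j + c_{j+1})$. So $w_j$ is a convex combination of $\tau_j$ and $\tau_{j+1}$ with positive coefficients. By Jensen's inequality,
\[
\sum_{j = 0}^m h_j w_j^2 \leq \frac14 \sum_{j = 1}^m (h_{j-1} + h_j + 2 \mu c_j) \tau_j^2 = \frac{1 + \mu}{2} \sum_{j = 1}^m c_j \tau_j^2.
\]
The inequality is strict unless all the $\tau_j$ are equal, in which case they are zero. Hence \eqref{eq:form} is non-negative, and it vanishes only if $\tau = 0$, $\dot{s} = 0$ and $v|_\Gamma = 0$. This would imply $\dot\zeta = 0$, so \eqref{eq:form} is positive.

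\step{(iii) Trapping.}
By (ii), there is a closed ball of regular parameters, with centre $\zeta_*$ and radius $r > 0$, on which
\[
G(\zeta) \cdot (\zeta - \zeta_*) \geq c |\zeta - \zeta_*|^2, \qquad |G(\zeta)| \leq C |\zeta - \zeta_*|,
\]
for some $0 < c \leq C$. Let $\eta_0 = c / C^2$, and let $\delta_\epsilon$ be the supremum of $|G_\epsilon - G|$ on the ball. Prop.~\ref{prop:limit} gives $\delta_\epsilon \to 0$. For $\eta \leq \eta_0$ and $\zeta_k$ in the ball,
\[
|\zeta_{k+1} - \zeta_*| \leq (1 - c \eta / 2) |\zeta_k - \zeta_*| + \eta \delta_\epsilon.
\]
The ball is therefore invariant as soon as $\delta_\epsilon \leq c r / 2$, and $\limsup_k |\zeta_k - \zeta_*| \leq 2 \delta_\epsilon / c$.
\end{proof}

\end{document}
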